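\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}

\title{Probabilistic Soft Logic on Large Domains:\\
Log-Concave Exchangeable Arrays Are Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic soft logic (PSL) makes relational inference tractable by allowing only convex energies. We ask which distributions over large domains survive this restriction. We prove that an infinite exchangeable array of any arity is log-concave exactly when it is a sum of independent log-concave effects, one for each subset of its indices. The $[0,1]$-valued arrays of this form are exactly the large-domain limits of evidence-free PSL programs, when the program may change with the domain size. An approximate version needs no symmetry. Whatever its weights and evidence, a grounded PSL program agrees, to any fixed accuracy on Lipschitz averages over $k$-tuples, with an additive model whose effects have dimension independent of the domain size. Finally, for a fixed, strictly feasible, evidence-free program without summation atoms, we show that lifted mean-field inference gives the normalized log-partition function up to a vanishing error. If the predicates of highest arity also have squared priors, their atoms on distinct constants converge in distribution.
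\end{abstract}

\noindent{\bf Keywords:} Statistical relational learning, exchangeability, log-concavity, lifted inference

\section{Introduction}

A relational model is written once and then applied to populations of any size. Its rules describe local tendencies: friends share habits, and friends of friends become friends. The modeler hopes that a large world drawn from the model will display them. Bach et al.\ (2017) made such models scalable by giving atoms values in $[0,1]$ and penalizing violated rules with convex functions. The resulting distributions are \emph{hinge-loss Markov random fields} (HL-MRFs), and the language that defines them is \emph{probabilistic soft logic} (PSL).

The central concern of that work is how much expressivity must be given up for scalability. Bach et al.\ show that PSL's clauses can encode the energy of any Boolean Markov random field. Their algorithms find most probable states, and they leave marginal inference to future work. It has remained unclear what the \emph{distribution} defined by a PSL program can look like on a large domain.

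In this paper, we show that convexity forces this distribution to be additive. For example, in every large-domain limit of programs without evidence, a binary relation has the form
\begin{equation}\label{eq:example}
\texttt{Friends}(i,j)=\theta+a_i+b_j+e_{ij}\qquad(i\neq j),
\end{equation}
where $\theta$, the pairs $(a_i,b_i)$, and the pairs $(e_{ij},e_{ji})$ are all independent. The Aldous--Hoover theorem allows an arbitrary function of four such sources of randomness, which is how exchangeable models describe communities and latent geometry. Log-concavity leaves only their sum. No choice of weights, hard constraints, or auxiliary predicates avoids this conclusion. We prove it for every arity, together with a converse and a finite-domain error bound that is optimal up to a factor $\sqrt{\log n}$.

PSL is usually conditioned on data, which destroys the symmetry among individuals. Our most general result therefore assumes only log-concavity and bounded variances. It concerns queries that average a Lipschitz function over all $k$-tuples of individuals. For these queries the model is close to a linear model with a bounded number of latent variables for the population, for each individual, for each pair, and so on. As a consequence, a simple homophily model in Markov logic cannot be imitated on large domains by sampling any HL-MRF and applying the usual randomized rounding.

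The same rigidity helps with inference. Consider a fixed evidence-free program that has no summation atoms and whose feasible set has an interior. We show that its normalized log-partition function is given, up to a vanishing error, by an optimization over distributions on a space of fixed dimension. With squared priors on the predicates of highest arity, we deduce that their atoms on distinct constants have a limiting distribution. No rescaling of the weights is needed.

Section~\ref{sec:worlds} fixes terminology. Section~\ref{sec:evidence} treats arbitrary evidence, Section~\ref{sec:symmetric} gives the exact characterization in the symmetric case, and Section~\ref{sec:lifted} applies it to inference. Section~\ref{sec:related} reviews earlier work. The proofs are in the appendices.

\section{Log-Concave Worlds}\label{sec:worlds}

We fix a finite \emph{vocabulary} of predicates of arity at most $r$, and take the constants to be $[n]=\{1,\dots,n\}$. For a ground atom $a$, let $c(a)$ be the set of constants in it. A \emph{world} is a random vector $X=(X_a)$ with one real coordinate for each ground atom.

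\subsection{Hinge-Loss Markov Random Fields}

\begin{definition}
An {\bf HL-MRF} is a distribution on a polytope in the unit cube whose density, on the affine hull of the polytope, is proportional to $e^{-V(x)}$, where
\[
V(x)=\sum_j w_j\max\{\ell_j(x),0\}^{p_j},\qquad w_j\geq0,\quad p_j\in\{1,2\},\quad \ell_j\text{ affine}.
\]
\end{definition}

A PSL program is a finite set of templates for the terms of $V$ and for the linear constraints that define the polytope. Grounding substitutes constants for the variables of each template. \emph{Summation atoms} allow a template to sum over all constants. We call a program \emph{evidence-free} if it names no constants, is grounded over all of $[n]$, and observes nothing except the inequality predicate \texttt{!=}. We set $V=+\infty$ outside the polytope.

A distribution is \emph{log-concave} if it has a density $e^{-V}$, with $V$ convex, on some affine subspace. This class is closed under affine maps, independent products, and weak limits. The $p$-th central moment of a log-concave variable is at most a constant depending on $p$ times the $p$-th power of its standard deviation (Borell, 1974). Every grounded PSL program defines a log-concave world, in which observed atoms have variance zero. Marginalizing out auxiliary predicates preserves this property, so in Sections~\ref{sec:evidence} and~\ref{sec:symmetric} the vocabulary need only contain the predicates we ask about.

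\subsection{Additive Worlds}

We compare log-concave worlds with the random-effects models of classical statistics.

\begin{definition}
A world is {\bf additive of dimension $m$} if
\[
X_a=\mu_a+\sum_{S\subseteq c(a)}\langle\beta_{a,S},Z_S\rangle ,
\]
where $\mu_a$ and $\beta_{a,S}$ are deterministic and the {\bf effects} $Z_S$ are independent log-concave vectors of dimension at most $m$.
\end{definition}

Additive worlds are log-concave. The definition is restrictive when $m$ stays bounded as $n$ grows, since the global effect $Z_\emptyset$ then cannot store the whole world.

\section{Worlds with Arbitrary Evidence}\label{sec:evidence}

We first specify how two worlds are compared. Let $a$ range over the $D$ atoms on the constants $[k]$. For $t\in[n]^k$, let $a(t)$ be the atom obtained by substituting $t_i$ for $i$, and let $X[t]=(X_{a(t)})_a\in\R^D$.

\begin{definition}
An {\bf aggregate query of width $k$} is a function
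$\Phi(X)=\avg_{t\in[n]^k}\phi_t(X[t])$,
where every $\phi_t:\R^D\to\R$ is $1$-Lipschitz.
\end{definition}

The dependence of $\phi_t$ on $t$ is unrestricted, so a query can consult any evidence. Up to scaling, examples on $[0,1]$-valued worlds include subgraph densities, the average distance to satisfaction of a logical rule, and the average absolute error against a ground truth.

\begin{theorem}\label{thm:general}
Fix the vocabulary and $k$. There is a constant $C$ such that the following holds for every $n$ and $\varepsilon\in(0,1)$. Every log-concave world $X$ with $\Var X_a\leq1$ for all $a$ can be coupled with an additive world $\widetilde X$ of dimension at most $\exp(\exp(C/\varepsilon^2))$ so that
\[
\E\,|\Phi(X)-\Phi(\widetilde X)|\leq\varepsilon
\]
for every aggregate query $\Phi$ of width $k$. The global effect of $\widetilde X$ is an affine function of $X$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. It selects a bounded number of landmark individuals and regresses each atom linearly on atoms involving the landmarks. Regression only removes correlation. An isoperimetric inequality for log-concave measures then converts low correlation into approximate independence.

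Evidence can shape the coefficients $\beta_{a,S}$ in any way. What the theorem rules out is interaction between the \emph{unobserved} traits of different individuals. To make this concrete, write $s_i$ and $f_{ij}$ for the atoms \texttt{Smokes}$(i)$ and \texttt{Friends}$(i,j)$ minus their means.

\begin{corollary}\label{cor:homophily}
For every $\varepsilon>0$ there is $\delta>0$ such that, in every $[0,1]$-valued log-concave world,
\[
\frac1{n^2}\sum_{i,j}(\E\,s_is_j)^2\leq\delta
\quad\Longrightarrow\quad
\frac1{n^2}\sum_{i\neq j}|\E\,f_{ij}s_is_j|\leq\varepsilon .
\]
\end{corollary}

In contrast, consider the Markov logic network (Richardson and Domingos, 2006) that gives weight $w>0$ to
\[
\texttt{Friends(A,B)}\Leftrightarrow(\texttt{Smokes(A)}\Leftrightarrow\texttt{Smokes(B)})
\]
for distinct \texttt{A} and \texttt{B}. Its \texttt{Smokes} atoms are independent fair bits, and $\E f_{ij}s_is_j=\tanh(w/2)/8$ for all $i\neq j$ and all $n$. Now sample an HL-MRF and round each atom independently to true with probability $X_a$ or $X_a/2+1/4$, the two rules discussed by Bach et al. Rounding multiplies mixed central moments of distinct atoms by fixed factors. By Corollary~\ref{cor:homophily}, no sequence of rounded HL-MRFs matches the second and third moments of this network with vanishing average error.

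\section{Symmetric Worlds}\label{sec:symmetric}

A world is \emph{exchangeable} if relabeling the constants preserves its distribution. Evidence-free programs define exchangeable worlds. For these we can identify the effects and obtain exact statements.

\subsection{Effects on a Finite Domain}

We regard atoms with repeated arguments, such as \texttt{Friends}$(i,i)$, as belonging to separate predicates of lower arity. A world then consists of finitely many arrays $f^P$, each indexed by tuples of $s\leq r$ distinct constants. An array is \emph{balanced} if it sums to zero over each argument when the other arguments are fixed.

There is a linear decomposition, commuting with relabeling,
\begin{equation}\label{eq:anova}
f^P(t)=\sum_{I\subseteq[s]}f^P_I(t_I),\qquad\text{every }f_I^P\text{ balanced}.
\end{equation}
To construct it, let $f^P_{[s]}$ be the orthogonal projection of $f^P$ onto the balanced arrays. The remainder is a sum of $s$ arrays that each ignore one argument. Choose the representation of least norm and decompose its terms recursively.

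The \emph{effect} $Z_S$ lists all values $f^P_I(\tau)$ in which $\tau$ is an ordering of $S$. Its dimension depends only on the vocabulary and $|S|$. In Equation~(\ref{eq:example}), $Z_{\{i\}}$ contains $a_i$ and $b_i$.

\begin{theorem}\label{thm:finite}
Let $X$ be an exchangeable log-concave world on $n\geq2k$ constants. For each $S\subseteq[k]$ let $w_S$ be a real linear function of $Z_S$, and let $\sigma^2=\sum_S\Var w_S$. Then, with $C$ depending only on $k$,
\[
\Big|\E\,e^{\mathrm i\sum_Sw_S}-\prod_S\E\,e^{\mathrm iw_S}\Big|\leq C\sigma^2\sqrt{\frac{\log n}{n}},
\qquad
\Big|\Var\sum_Sw_S-\sigma^2\Big|\leq\frac{C\sigma^2}{\sqrt n}.
\]
\end{theorem}

The power of $n$ in the first bound is optimal. Give a nullary atom $T$ and unary atoms $Y_j$ a density proportional to $e^{-T}$ on $\{\max_j|Y_j|\leq T\}$. Take $w_\emptyset=T/\sqrt n$ and $w_{\{1\}}=(Y_1-\avg_jY_j)/n$. Then $(T-n)/\sqrt n$ is asymptotically standard normal, and $\E[e^{\mathrm iw_{\{1\}}}\mid T]=g(T/n)+O(1/n)$ in $L^1$, where $g(x)=\sin(x)/x$. The left side is therefore $(|g'(1)|e^{-1/2}+o(1))/\sqrt n$.

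\subsection{Expressivity}

We now let the constants be all positive integers. An infinite world is log-concave if its finite marginals are, and convergence means weak convergence of finite marginals. An evidence-free program is \emph{projective} if its distribution on $[n]$ is always the marginal of its distribution on $[n+1]$. A projective program defines an infinite world.

\begin{theorem}\label{thm:limit}
For the distribution of an infinite world, the following are equivalent.
\begin{enumerate}
\item[(1)] It is exchangeable and log-concave.
\item[(2)] It is the distribution of arrays $f^P(t)=\sum_If^P_I(t_I)$ whose effects $Z_S$ are independent and log-concave, with a joint distribution invariant under relabeling.
\end{enumerate}
For $[0,1]$-valued worlds, these are also equivalent to each of the following, where programs may use auxiliary predicates.
\begin{enumerate}
\item[(3)] It is a limit of infinite worlds of projective PSL programs.
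\item[(4)] It is a limit of evidence-free PSL programs grounded on domains of size tending to infinity, where the program may change with the domain.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:symmetric} proves both theorems. In particular, every projective PSL program is exactly a random-effects model. Rescaling weights with the domain size cannot produce any other kind of limit.

\section{Lifted Inference and Convergence}\label{sec:lifted}

Theorem~\ref{thm:limit} describes the possible limits, but it does not say that a given program has one. We now fix an evidence-free program without summation atoms. Let $r\geq1$ be the largest arity among all its unobserved predicates, and let $k\geq r$ bound the number of variables in a rule. We assume that the program is \emph{strictly feasible}, meaning that its polytope on $k$ constants has nonempty interior. Write $V_n$ for its energy on $[n]$, $\mathcal Z_n=\int e^{-V_n}$, and $N=\binom nr$.

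For an $r$-element set $e$, the \emph{block} $X_e\in\R^d$ lists the atoms with $c(a)=e$. Reordering $e$ permutes its coordinates, and we call an object \emph{invariant} if these permutations preserve it. Atoms with fewer than $r$ constants are \emph{lower atoms}.

\begin{definition}
A {\bf product state} gives the lower atoms deterministic values that are preserved by relabeling, and draws the blocks independently from an invariant density $\nu$ on $[0,1]^d$. Its {\bf free energy} is
\[
G_n=N^{-1}\E\,V_n-h(\nu),
\]
where $h$ is differential entropy. The infimum over product states is denoted $g_n$.
\end{definition}

The ground rules fall into finitely many classes under relabeling, and the size of each class is a polynomial in $n$. So the domain size enters this optimization only through finitely many coefficients. A \emph{squared prior} on a predicate is a rule \texttt{w : !P(...)\^{}2} with $w>0$, which adds $wX_a^2$ to the energy for each of its atoms.

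\begin{theorem}\label{thm:lifted}
Consider a strictly feasible, evidence-free PSL program without summation atoms.
\begin{enumerate}
\item[(a)] As $n\to\infty$, we have $N^{-1}\log\mathcal Z_n+g_n\to0$.
\item[(b)] If every predicate of arity $r$ has a squared prior, then the blocks converge jointly to independent samples from one distribution $\nu^\star$. The block distributions of any product states with $G_n-g_n\to0$ also converge to $\nu^\star$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lifted}. Its main obstacle is that a rule can have far more groundings than there are blocks, so a tiny dependence between blocks could change the normalized energy greatly. We avoid estimating this change. Instead, we construct a product state whose expected loss is no larger than the true one on \emph{every} rule and which gives up almost no entropy.

As an example, take the transitivity rule used by Bach et al., grounded over distinct constants, together with a squared prior:
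\begin{align*}
&w_1\texttt{ : Friends(A,B) \& Friends(B,C) -> Friends(C,A) \^{}2}\\
&w_0\texttt{ : !Friends(A,B) \^{}2}
\end{align*}
If $U,U',U''$ are independent with the common coordinate distribution of $\nu$, then
\[
G_n=2(n-2)w_1\,\E\max\{U+U'-U''-1,0\}^2+2w_0\,\E U^2-h(\nu)+O(1/n).
\]
The first term vanishes when $U\in[0,1/2]$, so $g_n$ is bounded. Hence, under $\nu^\star$, the smallest interval $[\alpha,\beta]$ containing $U$ satisfies $2\beta-\alpha\leq1$, which forces $\beta-\alpha\leq1/2$. By upper semicontinuity of entropy, $\nu^\star$ minimizes $2w_0\E U^2-h(\nu)$ under this restriction. The atoms on distinct constants therefore become independent, with density proportional to $e^{-w_0x^2}$ on $[0,1/2]$. For every $w_1>0$, the rule's only effect in the limit is to cap friendship at $1/2$.

\section{Related Work}\label{sec:related}

\subsection{Relational Models on Growing Domains}

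Poole et al.\ (2014) studied how relational models extrapolate to larger populations, and Mittal et al.\ (2019) proposed scaling weights with the domain. Shalizi and Rinaldo (2013) showed that projectivity is a strong restriction on exponential families. Jaeger and Schulte (2020) characterized projective relational distributions using the theorem of Aldous (1981) and Hoover (1979). Weitk\"amper (2021) and Malhotra and Serafini (2022) studied the projective fragments of probabilistic logic programming and of two-variable Markov logic. Those relational languages are discrete. Theorem~\ref{thm:limit} addresses the corresponding question for PSL.

Chatterjee and Diaconis (2013) derived variational formulas for exponential random graphs with scaled weights. Lacker et al.\ (2024) bounded the mean-field error of strongly log-concave measures using mixed second derivatives of the energy, and we follow them in applying displacement convexity to the mean-field problem. Theorem~\ref{thm:lifted} permits hard constraints and interactions whose total strength per atom diverges. Our transitivity example is a relative of the result of Kozma et al.\ (2024) that distances in a typical finite metric space are nearly confined to the upper half of their range.

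\subsection{Exchangeability and Log-Concavity}

Additivity is classical for Gaussian exchangeable arrays (see Aldous, 1985), where uncorrelated effects are automatically independent. We know of no earlier statement for log-concave arrays. Decomposition~(\ref{eq:anova}) is of the type introduced by Hoeffding (1948), and Dodos et al.\ (2021) developed related decompositions of finite random arrays. Eldan and Klartag (2014) used concentration to obtain stability in the Brunn--Minkowski inequality in high dimension. Barbier et al.\ (2022) proved asymptotic decoupling of coordinates for disordered log-concave Gibbs measures.

Our landmarks are a linear form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). They also resemble the auxiliary vertices used in proofs of the Aldous--Hoover theorem (Austin, 2008). The choice of two widely separated scales comes from the strong regularity lemma of Alon et al.\ (2000). The deep analytic inputs are the isoperimetric bounds of Lee and Vempala (2024) and Klartag (2023).

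\section{Conclusion}

On large symmetric domains, convex energies generate exactly the additive models with log-concave effects. With arbitrary evidence, additive models still account for all aggregate queries of bounded width. This limits PSL as a generative model, and it is also the reason lifted mean-field inference succeeds for the programs of Section~\ref{sec:lifted}.

These results concern distributions, and they do not limit the predictive accuracy of most probable states. Aggregate queries also do not detect behavior confined to a vanishing fraction of tuples, such as the edges of a sparse observed network. We have not tried to optimize the dimension bound in Theorem~\ref{thm:general}. We leave open whether the lower atoms of a fixed program always converge, since their behavior can depend on smaller terms of the free energy.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

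We use three published results. The Poincar\'e constant $K(Y)$ of a random vector $Y\in\R^M$ is the least $K$ such that $\Var g(Y)\leq K\,\E|\nabla g(Y)|^2$ for all smooth $g$. If $Y$ is log-concave, then, with a universal constant $C$,
\begin{align}
K(Y)&\leq C\,\|\Cov Y\|_{\mathrm{HS}} &&\text{(Lee and Vempala, 2024)},\label{eq:lv}\\
K(Y)&\leq C\log(M+1)\,\|\Cov Y\|_{\mathrm{op}} &&\text{(Klartag, 2023)}.\label{eq:klartag}
\end{align}
Also, an $L$-Lipschitz function $g$ satisfies $\E\exp(|g(Y)-\E g(Y)|/(CL\sqrt{K(Y)}))\leq2$ (Gromov and Milman, 1983). By Jensen's inequality, any $J$ such functions satisfy
\begin{equation}\label{eq:max}
\E\max_{i\leq J}|g_i(Y)-\E g_i(Y)|\leq CL\sqrt{K(Y)}\,\log(2J).
\end{equation}

In the rest of this appendix, $C$ may depend on the vocabulary and $k$. Let $x_a=X_a-\E X_a$, and let $H$ be the span of the $x_a$ with the $L^2$ inner product. Elements of $H$ are affine functions of the world, so they can be evaluated on independent copies of $X$. For a family $u=(u_j)_{j\in[n]}$ in $H$, define
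\[
\|u\|_\square=\Big(\avg_{j,j'}\langle u_j,u_{j'}\rangle^2\Big)^{1/4}
=\Big\|\avg_j u_j\otimes u_j\Big\|_{\mathrm{HS}}^{1/2}.
\]
This is the Schatten $4$-norm of the map $z\mapsto n^{-1/2}\sum_jz_ju_j$, so it obeys the triangle inequality.

Our first lemma says that a weakly correlated family can be resampled while a low-dimensional one is held fixed.

\begin{lemma}\label{le:decouple}
Let $u_j,v_j\in H^D$ for $j\in[n]$. Suppose that all coordinates of all $v_j$ have norm at most $3^k$ and lie in one subspace of dimension at most $m$, where $m\geq1$. Let $\kappa$ be the sum of $\|\cdot\|_\square$ over the $D$ coordinate families of $u$. If $X'$ is an independent copy of $X$ and the $\phi_j$ are $1$-Lipschitz, then for $\eta\in(0,1)$,
\[
\E\Big|\avg_j\big[\phi_j(u_j(X)+v_j(X))-\phi_j(u_j(X')+v_j(X))\big]\Big|
\leq C\kappa\, m\log(2m/\eta)+C\eta .
\]
\end{lemma}

\begin{proof}
Write $v_j=A_jz$, where $z$ lists an orthonormal basis of the subspace and $\|A_j\|_{\mathrm{op}}\leq C$. For a deterministic $\zeta$, put $F_\zeta(y)=\avg_j\phi_j(y_j+A_j\zeta)$. This function is $n^{-1/2}$-Lipschitz in $y\in\R^{nD}$ and $C$-Lipschitz in $\zeta$. The vector $Y=(u_j(X))_j$ is log-concave and $\|\Cov Y\|_{\mathrm{HS}}\leq n\kappa^2$. So $K(Y)\leq Cn\kappa^2$ by~(\ref{eq:lv}).

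Take an $\eta$-net of the ball of radius $m/\eta$ with at most $(3m/\eta^2)^m$ points, and let $Y'=(u_j(X'))_j$. By~(\ref{eq:max}), the maximum of $|F_\zeta(Y)-F_\zeta(Y')|$ over the net has expectation at most $C\kappa m\log(2m/\eta)$. The distance from $z(X)$ to the net is at most $\eta+\eta|z(X)|^2/m$, which has expectation at most $2\eta$. Replacing $z(X)$ by the nearest net point gives the bound.
\end{proof}

We next construct the effects. Draw landmarks $L_1,L_2,\dots$ independently and uniformly from $[n]$. For $T\subseteq[n]$, let $H^q_T$ be the span of the $x_a$ with $c(a)\subseteq T\cup\{L_1,\dots,L_q\}$, and let $\Pi^q_T$ be the orthogonal projection onto it. For $|T|\leq k+r$, its dimension is at most $m=Cq^r$. For $S\subseteq c(a)$, define
\[
\xi^q_{a,S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Pi^q_Tx_a\ \in H^q_S .
\]
M\"obius inversion gives $\sum_S\xi^q_{a,S}=\Pi^q_{c(a)}x_a=x_a$. Let $X^\emptyset=X$, let the $X^S$ for nonempty $S\subseteq[n]$ be independent copies of $X$, and set
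\begin{equation}\label{eq:tilde}
\widetilde X_a=\E X_a+\sum_{S\subseteq c(a)}\xi^q_{a,S}(X^S).
\end{equation}
Once the landmarks are fixed, this world is additive of dimension $m$. Its effect $Z_S$ is a basis of $H^q_S$ evaluated at $X^S$.

To handle tuples with repetitions, we also index these terms by positions. For an atom $a$ on $[k]$, a set $S\subseteq c(a)$, and $t\in[n]^k$, let
\[
\xi^q_{a,S}[t]=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Pi^q_{t(T)}x_{a(t)},
\]
and let it be zero if $S\not\subseteq c(a)$. Write $\xi^q_S[t]\in H^D$ for the vector over $a$. Then $X[t]=\E X[t]+\sum_S\xi^q_S[t]$. The progress of the regression is measured by
\[
\mathcal E(q)=\E_L\avg_t\sum_a\sum_{T\subseteq[k]}\|\Pi^q_{t(T)}x_{a(t)}\|^2 ,
\]
which is nondecreasing and at most $D2^k$. When one more landmark makes little progress, the effects are weakly correlated.

\begin{lemma}\label{le:line}
Let $\ell\in S$. Regard $\xi^q_{a,S}[t]$ as a family $u$ indexed by $j=t_\ell$. Averaged over the landmarks and the other entries of $t$, the norm $\|u\|_\square$ is at most $C(\mathcal E(q+1)-\mathcal E(q))^{1/4}$.
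\end{lemma}

\begin{proof}
We omit the superscript $q$. The family $u$ is a signed sum of at most $2^k$ families
$g_j=(\Pi_{U\cup\{j\}}-\Pi_U)x$, where $x=x_{a(t)}$, $U=t(T)$, and $\ell\notin T$. The vector $g_{j'}$ has norm at most one and lies in $H_{U\cup\{j'\}}$. Since the subspaces are nested,
\[
|\langle g_j,g_{j'}\rangle|\leq\|\Pi_{U\cup\{j'\}}g_j\|
\leq\|(\Pi_{U\cup\{j,j'\}}-\Pi_{U\cup\{j\}})x\|+\|(\Pi_{U\cup\{j'\}}-\Pi_U)x\| .
\]
The index $j'$ is uniform and independent of $t$, so it plays the role of $L_{q+1}$. By Pythagoras' theorem, the average of $\|g\|_\square^4$ is at most $2(\mathcal E(q+1)-\mathcal E(q))$. Jensen's inequality and the triangle inequality finish the proof.
\end{proof}

We now resample the effects one group at a time.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $q\leq q'$ and $\eta\in(0,1)$ be chosen below, and condition on the landmarks. Let $W^\emptyset=X$, and let $W^T$ be independent copies of $X$ for nonempty $T\subseteq[k]$. For $0\leq\ell\leq k$, put
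\[
\Phi_\ell=\avg_t\phi_t\Big(\E X[t]+\sum_{S\subseteq[k]}\xi^q_S[t](W^{S\cap[\ell]})\Big).
\]
Then $\Phi_0=\Phi(X)$. We pass from $\Phi_{\ell-1}$ to $\Phi_\ell$ by one switch for each $T\subseteq[\ell-1]$. The switch moves the terms with $S\cap[\ell]=T\cup\{\ell\}$ from $W^T$ to the unused copy $W^{T\cup\{\ell\}}$.

To bound the cost of a switch, first replace $\xi^q$ by $\xi^{q'}$ in the moving terms only. Doing so before and after the switch costs at most
$2\sum_S\avg_t\E|\xi^q_S[t]-\xi^{q'}_S[t]|$ in $L^1$. Averaged over landmarks, this is at most $C(\mathcal E(q')-\mathcal E(q))^{1/2}$.

Next fix all entries of $t$ except $j=t_\ell$, and condition on the copies other than $W^T$ and $W^{T\cup\{\ell\}}$. Let $u_j$ be the sum of the moving terms, and let $v_j$ be the sum of the terms that stay in $W^T$. The latter have $\ell\notin S$, so their coordinates lie in $H^q_{t([k]\setminus\{\ell\})}$, which does not depend on $j$. The mean and the remaining terms can be absorbed into $\phi_j$. Lemma~\ref{le:decouple} now applies, and Lemma~\ref{le:line} bounds the average of $\kappa$.

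Summing over the switches gives $\E|\Phi_0-\Phi_k|\leq B$. Here $B$ depends on the landmarks but not on the query, and
\begin{equation}\label{eq:B}
\E_LB\leq C(\mathcal E(q')-\mathcal E(q))^{1/2}
+Cm\log(2m/\eta)\,(\mathcal E(q'+1)-\mathcal E(q'))^{1/4}+C\eta .
\end{equation}
Let $q_0=\lceil2/\eta\rceil$ and $q_{i+1}=q_i^{4r+8}$. Some $i\leq\eta^{-2}$ has $\mathcal E(q_{i+1})-\mathcal E(q_i)\leq C\eta^2$. Take $q=q_i$. Some $q'\in[q_i,q_{i+1})$ has $\mathcal E(q'+1)-\mathcal E(q')\leq Cq^{-4r-8}$. Since $m\log(2m/\eta)\leq Cq^{r+1}$, the right side of~(\ref{eq:B}) is at most $C\eta$. Fix landmarks for which $B\leq C\eta$. Note that $m\leq\exp(\exp(C/\eta^2))$.

If $t$ has distinct entries, the argument of $\phi_t$ in $\Phi_k$ has the same conditional distribution given $X$ as $\widetilde X[t]$. The other tuples form a fraction $O(1/n)$. So $\E[\Phi_k\mid X]$ and $\E[\Phi(\widetilde X)\mid X]$ differ by $O(1/n)$ in $L^1$. Given $X$, the vectors $\widetilde X[t]$ for disjoint tuples are independent, so $\Var(\Phi(\widetilde X)\mid X)=O(1/n)$. By Jensen's inequality,
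\[
\E|\Phi(X)-\Phi(\widetilde X)|\leq C\eta+C/\sqrt n .
\]
Take $\eta$ to be a small multiple of $\varepsilon$. This proves the theorem unless $n=O(\varepsilon^{-2})$. In that case make every constant a landmark, so that $\widetilde X=X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:homophily}]
Apply the theorem with $k=2$ and accuracy $\varepsilon'$. For $R\geq1$ and $i\neq j$, let $\phi_{ij}$ be the product of the three centered atoms, each clipped to $[-R,R]$, multiplied by $\operatorname{sign}(\E f_{ij}s_is_j)/(2R^2)$. Let $\phi_{ii}=0$. These functions are $1$-Lipschitz. Clipping does not affect $X$. It changes the third moments of $\widetilde X$ by $O(1/R)$, because the atoms of $\widetilde X$ are log-concave with bounded variance.

Third central moments add over independent effects, and only $Z_\emptyset$ enters both $s_i$ and $s_j$. By~(\ref{eq:tilde}) and H\"older's inequality, the third moment in $\widetilde X$ is thus at most $C\|\Pi^q_\emptyset s_i\|$ in absolute value. Moreover,
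$\avg_i\|\Pi^q_\emptyset s_i\|^2\leq\sqrt m\,\|\avg_is_i\otimes s_i\|_{\mathrm{HS}}\leq\sqrt{m\delta}$.
Hence
\[
n^{-2}\sum_{i\neq j}|\E f_{ij}s_is_j|\leq C/R+2R^2\varepsilon'+C(m\delta)^{1/4}.
\]
Choose $R$, then $\varepsilon'$, then $\delta$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:limit}}\label{app:symmetric}

Symmetry lets us replace one individual by an average over many, and that average is concentrated.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $\ell\in[k]$ and let $J=\{\ell\}\cup\{k+1,\dots,n\}$, so that $|J|\geq n/2$. For a function $w$ of the world, let $w^j$ be its value after the constants $\ell$ and $j$ are exchanged. If $\ell\notin S$, then $w_S^j=w_S$ for $j\in J$. If $\ell\in S$, the variables $w_S^j$ with $j\notin S\setminus\{\ell\}$ are exchangeable, and they sum to zero because the effects are balanced. Their pairwise covariances are therefore $-\Var w_S/(n-|S|)$. So their covariance matrix has operator norm at most $2\Var w_S$.

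Let $A$ be any sum of distinct terms $w_S$ with $\ell\notin S$, and let $B$ be any such sum with $\ell\in S$. For $j\in J$, the pair $(A,B^j)$ is distributed as $(A,B)$. The vector $(B^j)_{j\in J}$ is log-concave, and its covariance has operator norm at most $C\sigma^2$. First,
\[
|\Cov(A,B)|=\Big|\Cov\Big(A,\avg_{j\in J}B^j\Big)\Big|\leq C\sigma^2/\sqrt n .
\]
Any two distinct sets are separated by some $\ell$, so this proves the variance estimate. Second, (\ref{eq:klartag}) gives $\Var(\avg_je^{\mathrm iB^j})\leq C\sigma^2(\log n)/n$, while $\Var e^{\mathrm iA}\leq\Var A\leq C\sigma^2$. The same averaging and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:split}
|\E e^{\mathrm i(A+B)}-\E e^{\mathrm iA}\,\E e^{\mathrm iB}|\leq C\sigma^2\sqrt{(\log n)/n}.
\end{equation}
Now consider
\[
\prod_{T\subseteq[\ell]}\E\exp\Big(\mathrm i\sum_{S:\,S\cap[\ell]=T}w_S\Big).
\]
For $\ell=0$ and $\ell=k$, these are the two quantities to be compared. Each increment of $\ell$ splits every factor as in~(\ref{eq:split}). There are $2^k-1$ splits in all, and every factor has modulus at most one.
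\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The closure properties of log-concavity give $(2)\Rightarrow(1)$ and $(4)\Rightarrow(1)$. Grounding the $n$-th program on $[n]$ gives $(3)\Rightarrow(4)$.

For $(1)\Rightarrow(2)$, restrict the world to $[n]$ and apply~(\ref{eq:anova}). Every coordinate of an effect occurs in the expansion of some atom. By the variance estimate of Theorem~\ref{thm:finite}, its variance is bounded as $n\to\infty$. The effects with $S\neq\emptyset$ are centered, so the mean of $Z_\emptyset$ does not depend on $n$. Along a subsequence, the distributions of $Z_{[s]}$ therefore converge for all $0\leq s\leq r$. The limits are log-concave and invariant under reordering. By the characteristic function estimate, any finite collection of effects converges jointly to independent vectors. Equation~(\ref{eq:anova}) passes to the limit.

For $(2)\Rightarrow(3)$, let $K_s$ be the support of $Z_{[s]}$. Each atom lies in $[0,1]$ and is a sum of independent terms. So every $K_s$ is compact, and \emph{any} choice of effects from these supports gives atoms in $[0,1]$.

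Write the density of $Z_{[s]}$ on its affine hull as $e^{-U}$. Approximate $K_s$ by an invariant polytope $K'$ in its relative interior. Approximate $U$ uniformly on $K'$, up to an additive constant, by an invariant maximum $U'\geq0$ of finitely many affine functions. For a large integer $b$, let
\[
Q_s=\{(z,u)\in K'\times\R^b:\ 0\leq u_i\leq1-U'(z)/b\ \text{ for all }i\}.
\]
Under the uniform distribution on this polytope, $z$ has density proportional to $(1-U'/b)^b$. Its distribution can thus be made arbitrarily close to that of $Z_{[s]}$.

Introduce an auxiliary predicate for each array $f^P_I$, rescaled affinely into $[0,1]$. For each $s$, add $b$ predicates of arity $s$, constrained to be symmetric, to hold $u$. (A nullary predicate can be represented by a unary one constrained to be constant.) Use hard arithmetic rules to require that the variables attached to each $S$ lie in $Q_{|S|}$, and that $f^P(t)=\sum_If^P_I(t_I)$. Large multiples of $1-(\texttt{A != B})$, added as slack, disable the groundings with repeated constants.

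The feasible set is an injective affine image of the product of the polytopes $Q_{|S|}$ and a cube of unused atoms. Under its uniform distribution the effects are independent, and their distributions do not depend on $n$. The program is therefore projective, and its world approximates the given one.
\end{proof}

\section{Proof of Theorem~\ref{thm:lifted}}\label{app:lifted}

Constants in this appendix may depend on the program. Write $v\cx u$ if $\E\psi(v)\leq\E\psi(u)$ for all convex $\psi$. This order is preserved by linear maps and independent sums. For real variables it implies $\operatorname{ess\,sup}v\leq\operatorname{ess\,sup}u$, so it also controls hard constraints. We begin by showing that a slight contraction makes it stable under limits.

\begin{lemma}\label{le:order}
Let $u_n$ converge in distribution to $u$, where all these real variables have mean zero and variance one. Let $v\cx u$ be bounded, and let $\gamma\in(0,1)$. There are $\tau>0$ and $n_0$ such that $v'\cx u_n$ whenever $n\geq n_0$, $\E v'=0$, and $|v'-(1-\gamma)v|\leq\tau$ almost surely.
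\end{lemma}

\begin{proof}
Let $c_v(s)=\E\max\{v-s,0\}$. For centered variables it suffices to prove $c_{v'}\leq c_{u_n}$ on $[0,\infty)$, and then to repeat the argument for the negated variables. The essential supremum of $u$ is positive and at least that of $v$. So we can choose $b$ strictly between $(1-\gamma)\operatorname{ess\,sup}v$ and $\operatorname{ess\,sup}u$. For small $\tau$, the function $c_{v'}$ vanishes on $[b,\infty)$. On $[0,b]$,
\[
c_{v'}\leq(1-\gamma)c_v+\tau\leq c_u-\gamma c_u(b)+\tau .
\]
Finally, $c_u(b)>0$, and $c_{u_n}\to c_u$ uniformly on $[0,b]$.
\end{proof}

Next we record two consequences of strict feasibility. Let $X$ be the world on $[n]$, and let $\Pi$ be the orthogonal projection of the block atoms onto balanced arrays. Then $\Pi(X_e)_e=(Z_e)_e$, and the kernel of $\Pi$ has dimension $O(n^{r-1})$. Let $\Sigma_n=\Cov Z_e$, which is an invariant matrix.

\begin{lemma}\label{le:interior}
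We have $-N^{-1}\log\mathcal Z_n\leq g_n+o(1)$. For large $n$, also $\Sigma_n\succeq n^{-C}I$.
\end{lemma}

\begin{proof}
Average an interior point on $k$ constants over relabelings. Every ground constraint is a relabeling of one on $[k]$. So we obtain, for all $n$, a symmetric point $y^\circ$ surrounded by a feasible cube of fixed radius $\delta$. On that cube $V_n=O(n^k)$. Put $\eta=n^{-k-1}$.

Let $Y$ be a product state, and let $Y^\circ$ be $y^\circ$ with independent uniform $[-\delta,\delta]$ noise added to its $O(n^{r-1})$ lower atoms. By convexity and $V_n\geq0$, the world $(1-\eta)Y+\eta Y^\circ$ has expected energy at most $\E V_n(Y)+o(1)$. Its entropy is $Nh(\nu)-O(n^{r-1}\log n)$. The Gibbs variational principle gives the first claim.

Let $\theta$ be a unit vector, and let $s^2=\Var\langle\theta,X\rangle$. The feasible points with $|\langle\theta,x-\E X\rangle|\leq2s$ have probability at least $3/4$. Each of the maps $x\mapsto(1-\eta)x+\eta(y^\circ\pm\delta\theta)$ has Jacobian $1-o(1)$ and raises the energy by at most $o(1)$. Both images of that set thus have probability greater than $1/2$, so they intersect. This forces $4s\geq2\eta\delta$, and hence $\Cov X\succeq(\eta\delta/2)^2I$. The diagonal blocks of $I-\Pi$ have trace $O(1/n)$ by symmetry, so those of $\Pi$ tend to $I$. The second claim follows.
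\end{proof}

We now construct the product state promised in Section~\ref{sec:lifted}. A \emph{step density} is a centered, invariant density that is a finite mixture of uniform densities on axis-parallel cubes. We write $W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{le:state}
Every sequence of domain sizes tending to infinity has a subsequence with the following property. For each $\varepsilon>0$ there is a step density $\rho$ such that, for all large $n$ in the subsequence, setting the lower atoms to their means and the blocks to
\[
\E X_e+\Sigma_n^{1/2}R_e,\qquad R_e\sim\rho\text{ independently},
\]
gives a product state with $G_n\leq-N^{-1}\log\mathcal Z_n+2\varepsilon$. Moreover, $\rho$ is within $2\varepsilon$ in $W_2$ of the distribution of $\Sigma_n^{-1/2}Z_e$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\Sigma_n^{-1/2}Z_e$ converges to a distribution $\pi$. It is log-concave, invariant, centered, and has identity covariance. The convergence holds in $W_2$.

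\emph{Entropy.} The lower atoms and the component of the blocks in $\ker\Pi$ together have dimension $O(n^{r-1})$ and polynomially bounded norm. Their entropy is at most $O(n^{r-1}\log n)$. Let $\Gamma$ be an independent standard Gaussian in $\ker\Pi$. By Lemma~\ref{le:interior}, we can take $t_n$ to be a negative power of $n$ with $t_n\|\Sigma_n^{-1/2}\|_{\mathrm{op}}\to0$. Measuring each entropy in the supporting subspace and using subadditivity,
\[
h(X)\leq h\big((Z_e)_e\big)+o(N)=h\big((Z_e)_e+t_n\Gamma\big)+o(N)\leq N\,h(Z_e+t_n\Gamma_e)+o(N).
\]
Entropy is upper semicontinuous under $W_2$ convergence, so
\begin{equation}\label{eq:entropy}
N^{-1}h(X)\leq\tfrac12\log\det\Sigma_n+h(\pi)+o(1).
\end{equation}

\emph{Energy.} Up to relabeling, there are finitely many nonconstant affine forms $\ell$ in the ground potentials and constraints, including the bounds $0\leq X_a\leq1$. Take each on the constants $[k]$, and let $u_n$ be $\ell(X)$ normalized to mean zero and variance one. By~(\ref{eq:anova}), $u_n=\sum_Sw_S$, where $w_S$ is a centered affine function of $Z_S$. For $|e|=r$, write $w_e=\langle\alpha_{e,n},\Sigma_n^{-1/2}Z_e\rangle$.

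By Theorem~\ref{thm:finite}, the variances of the $w_S$, and hence the vectors $\alpha_{e,n}$, are bounded. Pass to a further subsequence along which, for all the forms, each $w_S$ converges in distribution and $\alpha_{e,n}\to\alpha_e$. By the same theorem, $u_n$ converges to
\[
u=u_0+\sum_e\langle\alpha_e,\zeta_e\rangle ,
\]
where $u_0$ is centered, $\zeta_e\sim\pi$, and all these variables are independent. In the proposed product state, the same normalized form equals $v'=\sum_e\langle\alpha_{e,n},R_e\rangle$.

\emph{Choice of $\rho$.} Let $\zeta'$ be $\zeta\sim\pi$ conditioned on a large centered ball of probability $p$, and put $\zeta''=p(\zeta'-\E\zeta')$. This equals $p\zeta'$ plus $1-p$ times the mean of $\zeta$ outside the ball, so $\zeta''\cx\zeta$ by Jensen's inequality. For a large ball and small $\gamma$, the distribution of $(1-\gamma)\zeta''$ has entropy at least $h(\pi)-\varepsilon$ and is within $\varepsilon$ of $\pi$ in $W_2$. Obtain $\rho$ by averaging its density over the cells of a fine grid and recentering. This does not decrease the entropy, and it moves each point by an amount proportional to the mesh.

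With independent copies $\zeta''_e$, the bounded variable $v=\sum_e\langle\alpha_e,\zeta''_e\rangle$ satisfies $v\cx u$. For a fine enough grid and all large $n$, Lemma~\ref{le:order} gives $v'\cx u_n$ for each of the finitely many forms. So the product state satisfies all constraints, and its expected energy is at most $\E V_n(X)$. Combining this with~(\ref{eq:entropy}) and the identity $-\log\mathcal Z_n=\E V_n(X)-h(X)$ proves the lemma.
\end{proof}

It remains to compare different subsequences, which we do by treating $n$ as a real parameter. The real field with exponentiation is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998). A definable real function of $n$ eventually has constant sign. A bounded definable function has a limit as $n\to\infty$. Finally, one can definably select a point from each member of a definable family of nonempty sets.

\begin{proof}[Proof of Theorem~\ref{thm:lifted}]
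Part (a) follows from Lemmas~\ref{le:interior} and~\ref{le:state}.

For part (b), let $w$ be the least weight of the squared priors, and let $\lambda_n$ be the distribution of $X_e$. The joint density of the blocks is $e^{-w|x|^2}$ times a log-concave function, so its covariance is at most $I/(2w)$ (Brascamp and Lieb, 1976). Hence $\Sigma_n$ is bounded. Since $\dim\ker\Pi=O(n^{r-1})$, also
\begin{equation}\label{eq:top}
\E|X_e-\E X_e-Z_e|^2=O(1/n).
\end{equation}
The states of Lemma~\ref{le:state} therefore eventually have $G_n\leq g_n+3\varepsilon$ and block distribution within $C\varepsilon$ of $\lambda_n$ in $W_2$.

We next show that near-minimizers are close to each other. Given two product states of finite free energy with block densities $\nu$ and $\nu'$, couple each block independently by the optimal transport map and average the two worlds. The map is unique, so the average is again a product state. Its block entropy is at least $(h(\nu)+h(\nu'))/2$ (McCann, 1997). By convexity and the priors, its normalized energy is at most the mean of the two minus $wW_2(\nu,\nu')^2/4$. Thus
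\begin{equation}\label{eq:stable}
\text{if both states have }G_n\leq g_n+4\varepsilon,\text{ then }W_2(\nu,\nu')^2\leq16\varepsilon/w .
\end{equation}

For a step density $\rho$, let $F_\rho(n)$ be the infimum of $G_n$ over product states with symmetric mean $y$ and block noise $AR_e$. Here $R_e\sim\rho$, and $A$ ranges over invariant positive definite matrices. The feasible pairs $(y,A)$ form a nonempty bounded semialgebraic set that does not depend on $n$. The entropy is $h(\rho)+\log\det A$.

The expected loss of each rule is a finite linear combination of integrals of functions $\max\{b+\langle\alpha,z\rangle,0\}^p$ over boxes, where $b$ and $\alpha$ are affine in $(y,A)$. Integrating one coordinate at a time, with separate cases for the coordinates of $\alpha$ that vanish, shows that these integrals are semialgebraic. The multiplicities of the rules and $N$ are polynomials in $n$. So $F_\rho$ extends to a definable function of real $n$, and it has a definable choice of $\varepsilon$-minimizers $(y(n),A(n))$. These are bounded, so they converge.

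Let $\lambda$ and $\lambda'$ be two subsequential limits of $\lambda_n$. Apply Lemma~\ref{le:state} to both subsequences, obtaining $\rho$ and $\rho'$. After possibly exchanging them, $F_\rho(n)\leq F_{\rho'}(n)$ for all large $n$. Hence $F_\rho(n)\leq g_n+3\varepsilon$ eventually along \emph{both} subsequences. By~(\ref{eq:stable}), both $\lambda$ and $\lambda'$ lie within $C\sqrt\varepsilon$ of the limiting block distribution of the chosen $\varepsilon$-minimizers of $F_\rho$. Since $\varepsilon$ is arbitrary, $\lambda=\lambda'$.

The distributions $\lambda_n$ lie on a fixed cube, so they converge to some $\nu^\star$. Independence in the limit follows from~(\ref{eq:top}) and Theorem~\ref{thm:finite}. Finally, product states with $G_n-g_n\to0$ can be compared with those of Lemma~\ref{le:state} by~(\ref{eq:stable}). Their block distributions therefore also converge to $\nu^\star$.
\end{proof}

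\section*{References}
\begingroup\small\parindent0pt\parskip3pt

D.~Aldous. Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.}, 11, 1981.

D.~Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, 1985.

N.~Alon, E.~Fischer, M.~Krivelevich, and M.~Szegedy. Efficient testing of large graphs. \emph{Combinatorica}, 20, 2000.

T.~Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. \emph{Probab. Surv.}, 5, 2008.

S.~H. Bach, M.~Broecheler, B.~Huang, and L.~Getoor. Hinge-loss Markov random fields and probabilistic soft logic. \emph{JMLR}, 18, 2017.

J.~Barbier, D.~Panchenko, and M.~S\'aenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. \emph{Inf. Inference}, 11, 2022.

C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12, 1974.

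H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.

S.~Chatterjee and P.~Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.}, 41, 2013.

P.~Dodos, K.~Tyros, and P.~Valettas. Decompositions of finite high-dimensional random arrays. arXiv preprint, 2021.

L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

R.~Eldan and B.~Klartag. Dimensionality and the stability of the Brunn--Minkowski inequality. \emph{Ann. Sc. Norm. Super. Pisa}, 13, 2014.

M.~Gromov and V.~Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 105, 1983.

W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.

D.~Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, 1979.

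M.~Jaeger and O.~Schulte. A complete characterization of projectivity for statistical relational models. In \emph{IJCAI}, 2020.

B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.

G.~Kozma, T.~Meyerovitch, R.~Peled, and W.~Samotij. What does a typical metric space look like? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 60, 2024.

D.~Lacker, S.~Mukherjee, and L.~C. Yeung. Mean field approximations via log-concavity. \emph{IMRN}, 2024.

Y.~T. Lee and S.~Vempala. Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. \emph{Ann. of Math.}, 199, 2024.

S.~Malhotra and L.~Serafini. On projectivity in Markov logic networks. In \emph{ECML PKDD}, 2022.

R.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.

H.~Mittal, A.~Bhardwaj, V.~Gogate, and P.~Singla. Domain-size aware Markov logic networks. In \emph{AISTATS}, 2019.

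A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.

D.~Poole, D.~Buchman, S.~M. Kazemi, K.~Kersting, and S.~Natarajan. Population size extrapolation in relational probabilistic modelling. In \emph{Scalable Uncertainty Management}, 2014.

P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

M.~Richardson and P.~Domingos. Markov logic networks. \emph{Machine Learning}, 62, 2006.

C.~Shalizi and A.~Rinaldo. Consistency under sampling of exponential random graph models. \emph{Ann. Statist.}, 41, 2013.

F.~Weitk\"amper. An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions. \emph{Theory Pract. Log. Program.}, 21, 2021.

A.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

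\endgroup
\end{document}
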